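# Adversarially Robust Learning with Sharp Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke and Shaeiri recently showed that VC classes can be learned under arbitrary test-time perturbations at the classical rates, up to constant factors. We ask what these factors are. The question has an exact form for *leave-one-out regret*, the quantity behind their analysis, because the classical optimum equals the Rademacher complexity of the class.

For every class of VC dimension $d$ and every perturbation map, we give a learner whose robust regret on $n\ge d$ examples is at most the ordinary Rademacher complexity, with leading constant *one*, plus $O(d^{0.55}n^{0.45})$. Thus the worst-case robust and classical minimax regrets have ratio tending to one as $n/d\to\infty$, and so do the minimax generalization gaps for independent samples. Without a lower-order term, the best constant is exactly *two*, which binomial bagging attains. In the realizable setting a cost persists at all large sample sizes: the classical bound of $d$ leave-one-out mistakes can fail for every robust learner.

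Our learner mixes binomial bagging with exponential weights on randomly signed losses, so that any loss of one component from the convex relaxation is a gain of the other.

## 1 Introduction

We prove that, in agnostic leave-one-out prediction, the price of adversarial robustness tends to one on large samples and is exactly two in the worst case.

**Background.** A classifier is robust at an example if it labels every allowed perturbation of it correctly. Robust training often leaves a larger gap between training and test error than ordinary training [21], and some families of distributions provably require more data [22]. Yet the distribution-free rates have the same order [15]. Any distribution-free cost of robustness must therefore lie in the constants.

**Formal framework.** Fix a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ of VC dimension $1\le d<\infty$, and a map $\mathcal U$ assigning a non-empty set of perturbations to each instance. Ordinary learning is the case $\mathrm{id}(x)=\{x\}$. A *score* is a function $q:\mathcal X\to[0,1]$, and its loss on $Z=(x,y)$ is
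$$\ell(q;Z):=\sup_{z\in\mathcal U(x)}|q(z)-y|.$$
This loss is convex in $q$ and is the usual robust loss when $q$ is binary. Thresholding $q$ at a uniformly random level gives a robust error with probability $\ell(q;Z)$. Conversely, the expected loss of a random classifier is at least the loss of its mean. Scores are therefore equivalent to randomized classifiers whose coins the adversary can see.

A *learner* $\mathbf A$ maps finite multisets of examples to scores. For $S=(Z_1,\dots,Z_n)$, with $Z_i=(x_i,y_i)$, let $S^{-i}$ omit $Z_i$, and put
$$r(S):=\min_{h\in\mathcal H}\sum_i\ell(h;Z_i),\qquad \operatorname{Reg}(\mathbf A,S):=\sum_i\ell(\mathbf A(S^{-i});Z_i)-r(S).$$
The minimax regret is $V_n(\mathcal U):=\inf_{\mathbf A}\sup_{|S|=n}\operatorname{Reg}(\mathbf A,S)$. With independent uniform signs $\varepsilon_i$, define
$$\operatorname{Rad}(z):=\mathbb E\max_{h\in\mathcal H}\sum_{i=1}^n\varepsilon_ih(z_i),\qquad \operatorname{Rad}_{\mathcal U}(S):=\max_{z_i\in\mathcal U(x_i)}\operatorname{Rad}(z),\qquad \mathfrak R_n:=\max_{z\in\mathcal X^n}\operatorname{Rad}(z).$$
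In ordinary learning on instances $z$, the optimal worst-case regret is exactly $\operatorname{Rad}(z)$ [7, 10]. Hence $V_n(\mathrm{id})=\mathfrak R_n$, which is of order $\sqrt{dn}$ for $n\ge d$. Likewise, $\operatorname{Rad}_{\mathcal U}(S)$ is the classical optimum on the hardest perturbed copy of the instances in $S$.

**The central question.**

> *By exactly what factor must the regret of a robust learner exceed that of the best ordinary learner for the same class?*

**Prior work.** Montasser, Hanneke, and Srebro [19] proved that VC classes are robustly learnable, with bounds that can be exponential in $d$. Montasser [18] and Hanneke and Shaeiri [15] obtained the optimal realizable order, and [15] also obtained the optimal agnostic order. The analysis of binomial bagging in [15] gives regret at most $2\operatorname{Rad}_{\mathcal U}(S)$. On realizable samples, its majority vote makes at most $60d$ leave-one-out mistakes, against the classical $d$ of [16]. To our knowledge, it was not known whether either constant could be replaced by one.

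**A distinction from classical learning.** The optimal ordinary learner uses the held-out instance, and it uses the fact that flipping a label complements the loss. A robust learner has neither tool. It sees only one point of the held-out perturbation set, and a hypothesis can be robustly wrong for both labels. Moreover, the class of robust losses can have infinite VC dimension [19].

**Our contributions.** Throughout, $C$ denotes a universal constant whose value may change.

**Theorem 1 (Main result).** *For every $\mathcal H$ and $\mathcal U$, there is a learner $\mathbf A$ such that every sample $S$ of size $n\ge d$ satisfies*
$$\operatorname{Reg}(\mathbf A,S)\le\operatorname{Rad}_{\mathcal U}(S)+C\,d^{11/20}n^{9/20}.$$

For a distribution $\mathcal D$, write $R(q):=\mathbb E_{Z\sim\mathcal D}\,\ell(q;Z)$ and $R^\star:=\inf_{h\in\mathcal H}R(h)$. The *minimax generalization gap* compares test error with the best training error in the class:
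$$\operatorname{Gap}_n(\mathcal U):=\inf_{\mathbf A}\sup_{\mathcal D}\ \mathbb E_{S\sim\mathcal D^n}\bigl[R(\mathbf A(S))-r(S)/n\bigr].$$

**Corollary 2.** *Let $n\ge d$ and $\gamma:=(d/n)^{1/20}$.*

1. *$V_n(\mathrm{id})\le\sup_{\mathcal U}V_n(\mathcal U)\le\min\{2,\,1+C\gamma\}\,V_n(\mathrm{id})$.*
2. *$(1-C\gamma)\,\mathfrak R_n/n\le\operatorname{Gap}_n(\mathrm{id})\le\sup_{\mathcal U}\operatorname{Gap}_n(\mathcal U)\le(1+C\gamma)\,\mathfrak R_n/n$.*
3. *Let $\delta\in(0,1)$ and $L:=\ln(4/\delta)\le d$. For every $\mathcal U$, a deterministic rule maps the sequence $S\sim\mathcal D^n$ to a binary classifier $\widehat h$ such that, with probability at least $1-\delta$,*
$$R(\widehat h)\le R^\star+\bigl(1+C\gamma+C(L/d)^{1/3}\bigr)\,\mathfrak R_n/n.$$

The lower-order term in Theorem 1 cannot be removed. Without it, no learner improves on the constant of binomial bagging.

**Theorem 3 (The constant two is optimal).** *For every $0<c<2$, there are $n$ and a finite problem $(\mathcal X,\mathcal H,\mathcal U)$ such that every learner has a sample $S$ of size $n$ with $r(S)=0$ and*
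$$\operatorname{Reg}(\mathbf A,S)>c\max_{z_1,\dots,z_n\ \mathrm{distinct}}\operatorname{Rad}(z)\ \ge\ c\operatorname{Rad}_{\mathcal U}(S).$$
*The same problem satisfies $V_n(\mathcal U)\ge(c/\sqrt2)\,V_n(\mathrm{id})$.*

The last ratio is smaller because $V_n(\mathrm{id})$ also ranges over samples with repeated instances.

**Theorem 4 (A realizable separation).** *For arbitrarily large $d$, there is a finite problem of VC dimension $d$ with the following property. At every sufficiently large sample size, every learner has a sample $S$ with $r(S)=0$ and $\operatorname{Reg}(\mathbf A,S)\ge1.01\,d$.*

### 1.1 Technical Overview

We begin with two known facts, whose proofs contain the two halves of our learner.

**The classical optimum.** Let $\sigma^{i\to a}$ denote $\sigma$ with coordinate $i$ set to $a$, and let $\Delta_i\varphi(\sigma):=\frac12\bigl(\varphi(\sigma^{i\to1})-\varphi(\sigma^{i\to-1})\bigr)$. If the $\sigma_i$ are independent signs with means $us_i$, where $s\in\{-1,1\}^n$ is fixed, then the product rule gives
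$$\frac{d}{du}\,\mathbb E_u\varphi(\sigma)=\sum_is_i\,\mathbb E_u\Delta_i\varphi(\sigma).\tag{1}$$

**Lemma 5** ([7, 10]). *Let $\mathcal U=\mathrm{id}$. On any instances $z$, every learner has regret at least $\operatorname{Rad}(z)$ for some labeling. One learner has regret exactly $\operatorname{Rad}(z)$ for every $z$ and every labeling.*

*Proof.* Put $s_i:=2y_i-1$ and $\varphi(\sigma):=\max_h\sum_i\sigma_i(h(z_i)-\frac12)$. Then $r(S)=n/2-\varphi(s)$ and $\mathbb E_0\varphi=\operatorname{Rad}(z)$. Under uniform labels, every learner has expected total loss $n/2$, which proves the first claim.

For the second, predict $q_i:=\frac12+\int_0^1\mathbb E_u\Delta_i\varphi\,du$. This lies in $[0,1]$ and does not depend on $y_i$. By (1), the total loss is
$$\frac n2-\sum_is_i\Bigl(q_i-\frac12\Bigr)=\frac n2-\varphi(s)+\mathbb E_0\varphi.\qquad∎$$

**Binomial bagging.** Let $\mathcal Q$ be a class of scores, each with finite range. Define $r^{\mathcal Q}$ and $\operatorname{Rad}^{\mathcal Q}$ as above, with infima and suprema over $\mathcal Q$. For each multiset $T$, fix $q_T\in\mathcal Q$ with total loss at most $r^{\mathcal Q}(T)+\eta$. Let $b^{\mathcal Q}_S$ be the mean of $q_{S_A}$, where $S_A$ is the subsample indexed by a uniformly random $A\subseteq[n]$. For $\mathcal Q=\mathcal H$, we take $\eta=0$ and write $b_S$.

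**Lemma 6** (after [15]). $\ \sum_i\ell(b^{\mathcal Q}_{S^{-i}};Z_i)\le r^{\mathcal Q}(S)+2\operatorname{Rad}^{\mathcal Q}_{\mathcal U}(S)+2\eta.$

*Proof.* Let $z_i\in\mathcal U(x_i)$ attain the $i$-th loss, and put $e_i:=|q_{S_A}(z_i)-y_i|$. Since $|v-y_i|$ is affine in $v\in[0,1]$, that loss equals $\mathbb E[e_i\mid i\notin A]$. Let $\varepsilon_i=1$ if $i\notin A$, and $\varepsilon_i=-1$ otherwise. The sum of the losses is
$$2\,\mathbb E\sum_{i\in A}e_i+2\,\mathbb E\sum_i\varepsilon_ie_i.$$
The first term is at most $2\,\mathbb E\,r^{\mathcal Q}(S_A)+2\eta\le r^{\mathcal Q}(S)+2\eta$. The second is at most $2\operatorname{Rad}^{\mathcal Q}(z)$. ∎

**From two to one.** We run the interpolation of Lemma 5 with random signs on the robust losses of a small family of experts. Carried down to $u=0$, it would cost the Rademacher complexity of those losses, which we cannot compare with that of $\mathcal H$. We stop at a small bias $u=\alpha$, where the positive drift lets us replace each robust loss by an ordinary loss at a random perturbation.

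This replacement costs about $\alpha\,(r(S)-r^{\mathcal Q}(S))$, for a convex relaxation $\mathcal Q$ of $\mathcal H$. The difference may be of order $n$. However, bagging over $\mathcal Q$ competes with $r^{\mathcal Q}(S)$, and so gains the same difference. Giving it weight $\alpha$ cancels the cost, and its factor two then multiplies only $\alpha$.

### 1.2 Further Implications

**Stable compression.** A stable compression scheme of size $k$ [5] selects at most $k$ labeled points from a realizable sample and reconstructs a consistent classifier, which is unchanged when unselected points are deleted. Apply such a scheme to the union of the labeled perturbation sets. At most $k$ examples suffice to cover the selected points, so there are at most $k$ robust leave-one-out mistakes. The classes of Theorem 4 therefore have no stable compression scheme of size below $1.01\,d$.

### 1.3 Additional Related Work

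**Sharp constants.** The identity in Lemma 5 comes from prediction with static experts [7], and its leave-one-out form appears in [10]. Engelund Mathiasen, Qian, and Zhivotovskiy [11] use half-sampling in ordinary learning, with the same factor two as in Lemma 6. In the ordinary realizable setting, the constant in the $d/(n+1)$ bound of [16] is asymptotically optimal [17].

**Techniques.** Our experts come from the minimax-and-sampling argument of Moran and Yehudayoff [20]. See [19] for robust compression and [3] for approximate compression with a similar count. Clipping at a level $\alpha$ is suggested by the truncated loss of [15]. Randomized attacks obtained by the minimax theorem appear in [12], and soft extrema with bounded third derivatives are used as in [8]. Locally sparse random structures with an extension property go back to [23]. Theorem 4 relies on results of [2, 6], stated in Section 4.2.

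### 1.4 Conclusion, Discussion, and Future Directions

Robustness leaves the leading term of the agnostic minimax regret unchanged, but it has a real cost on short samples and on realizable ones. We leave three questions open.

* For excess risk over $R^\star$, we give only an upper bound. Do the robust and classical minimax constants also agree for that benchmark?
* The optimal constant for realizable leave-one-out mistakes lies between $1.01$ and $60$. What is it, and does the separation hold for independent samples?
* The supremum of $V_n(\mathcal U)/V_n(\mathrm{id})$ over all problems lies in $[\sqrt2,2]$. What is its value?

### 1.5 Organization

Section 2 collects standard facts. Section 3 proves Theorem 1 and Corollary 2, and Section 4 proves Theorems 3 and 4.

## 2 Preliminaries

### 2.1 Notation

We write $[n]:=\{1,\dots,n\}$ and $v_+:=\max\{v,0\}$. The symbol $\operatorname{conv}$ denotes finite convex combinations. The three theorems concern fixed samples and need no measurability assumptions. In the distributional statements we assume, as in [15], that the losses of the constructed predictors are jointly measurable in the sample and the test example.

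### 2.2 Rademacher Complexity

The sequence $\mathfrak R_n$ is nondecreasing, and $\mathfrak R_n\le C_0\sqrt{dn}$ for a universal $C_0\ge1$ [9]. Repeating each point of a shattered set $\lfloor n/d\rfloor$ times shows that $\mathfrak R_n\ge\sqrt{dn}/C$ for $n\ge d$.

The quantity $\operatorname{Rad}^{\mathcal Q}(z)$ is unchanged by taking convex hulls, or by replacing $q(z_i)$ with $|q(z_i)-y_i|$. Composing all scores with a $K$-Lipschitz function multiplies it by at most $K$ [14, Chapter 26].

### 2.3 Soft Minima

Consider $e^M$ vectors $L(T)\in[0,1]^n$, indexed by $T$. For $\lambda>0$ and $w\in\mathbb R^n$, define
$$\Phi(w):=-\frac1\lambda\ln\sum_Te^{-\lambda\langle w,L(T)\rangle},\qquad \pi_w(T)\propto e^{-\lambda\langle w,L(T)\rangle}.$$
Then
$$0\le\min_T\langle w,L(T)\rangle-\Phi(w)\le\frac M\lambda,\qquad \partial_i\Phi(w)=\mathbb E_{\pi_w}L_i,\qquad|\partial_i^3\Phi|\le\lambda^2.\tag{2}$$
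The last bound holds because $\partial_i^3\Phi$ is $\lambda^2$ times the third central moment of $L_i$ under $\pi_w$.

## 3 Proof of the Main Result

**Plan of the proof.** We define a family of experts and show that one of them nearly matches $r(S)$. We then bound the signed interpolation by its two endpoints and cancel the lower endpoint against bagging.

### 3.1 The Learner

For an input of size $n-1$, set
$$\nu:=\frac nd,\qquad\alpha:=\nu^{-1/20},\qquad\lambda:=\nu^{-7/25},\qquad k:=\Bigl\lceil\frac{16C_0^2d}{\alpha^2}\Bigr\rceil,\qquad J:=\Bigl\lceil\frac{6\ln\nu}{\alpha}\Bigr\rceil.$$
If $\alpha>1/4$, the learner uses binomial bagging over $\mathcal H$. Then $\nu$ is bounded, and Lemma 6 proves the theorem. Assume from now on that $\alpha\le1/4$.

Let $\psi(v)$ be $(v-\alpha)/(1-2\alpha)$ clipped to $[0,1]$, and let
$$\mathcal Q:=\operatorname{conv}\{\psi\circ q:q\in\operatorname{conv}\mathcal H\}.$$
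If $\ell(q;Z)\le\alpha$, then $\ell(\psi\circ q;Z)=0$. By Section 2.2,
$$\operatorname{Rad}^{\mathcal Q}_{\mathcal U}(S)\le\rho:=\frac{\operatorname{Rad}_{\mathcal U}(S)}{1-2\alpha}.\tag{3}$$

A *description* is a tuple $T=(T_1,\dots,T_J)$ of multisets, each consisting of $k$ sample indices. Its *expert* is
$$f_T:=\psi\circ\Bigl(\frac1J\sum_{j=1}^Jb_{S_{T_j}}\Bigr)\in\mathcal Q.$$

> **Binomial Bagging with Signed Exponential Weights**
>
> **Input:** A sample $S'=(Z_j)_j$ of size $n-1$.
>
> 1. For $u\in[\alpha,1]$, give each input example an independent sign $\sigma_j$ of mean $u$.
> 2. Draw a description $T$ over the input, with probability proportional to $\exp\bigl(-\lambda\sum_j\sigma_j\ell(f_T;Z_j)\bigr)$. Let $g_{S',u}$ be the mean of $f_T$ over $\sigma$ and $T$.
> 3. Using $\eta=1/2$ in the definition of $b^{\mathcal Q}$, return the score
> $$\mathbf A(S'):=\alpha\,b^{\mathcal Q}_{S'}+\int_\alpha^1g_{S',u}\,du.$$

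The output depends only on the input multiset.

For the analysis, fix $S$ of size $n$. Let $T$ range over all descriptions on $[n]$, and put $L_i(T):=\ell(f_T;Z_i)$. There are $\binom{n+k-1}{k}^J$ descriptions. Since $k\ge d$, the logarithm $M$ of this number satisfies
$$\max\{M,Jk\}\le Jk\ln\bigl(e(1+n/k)\bigr)\le Cd\,\nu^{3/20}\ln^2\nu.\tag{4}$$

### 3.2 A Good Expert

**Lemma 7.** *Some description satisfies $\sum_iL_i(T)\le r(S)+d$.*

*Proof.* Let $I$ index the $n-r(S)$ examples on which an optimal hypothesis has zero loss. We may assume $I\ne\varnothing$.

Draw $k+1$ independent indices from any distribution on $I$. The resulting sample is realizable. By Lemma 6 and exchangeability, bagging on the first $k$ examples has expected loss at most $2\mathfrak R_{k+1}/(k+1)\le\alpha/2$ on the last one. The finite minimax theorem therefore gives a distribution on multisets $T_1$ of size $k$ such that
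$$\mathbb E\,\ell(b_{S_{T_1}};Z_i)\le\alpha/2\qquad\text{for every }i\in I.$$

Draw $T_1,\dots,T_J$ independently from this distribution. For each $i\in I$, the Chernoff bound shows that the average of the $J$ losses exceeds $\alpha$ with probability at most $e^{-\alpha J/6}\le d/n$. Otherwise $L_i(T)=0$, by convexity and clipping. Hence $\mathbb E\sum_iL_i(T)\le r(S)+d$. ∎

### 3.3 A Leave-One-Out Bound

*Proof of Theorem 1.* Let $\Phi$ and $\pi_w$ be as in Section 2.3. Put $G(u):=\mathbb E_u\Phi(\sigma)$, where all $n$ signs have mean $u$.

① **The interpolation.** Given the signs, the learner trained on $S^{-i}$ draws $T$ from $\pi_{\sigma^{i\to0}}$ conditioned on $T$ not using $i$. Conditioning on an event raises the mean of a $[0,1]$-valued variable by at most the probability of its complement. By convexity and (2),
$$\ell(g_{S^{-i},u};Z_i)\le\mathbb E_u\bigl[\partial_i\Phi(\sigma^{i\to0})+\pi_{\sigma^{i\to0}}(T\text{ uses }i)\bigr].$$

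Taylor's theorem and (2) give $\partial_i\Phi(\sigma^{i\to0})\le\Delta_i\Phi(\sigma)+\lambda^2$. Also, $\pi_{\sigma^{i\to0}}\le e^\lambda\pi_\sigma\le3\pi_\sigma$, and each description uses at most $Jk$ indices. Summing over $i$, applying (1), and integrating, we obtain
$$\sum_i\int_\alpha^1\ell(g_{S^{-i},u};Z_i)\,du\le G(1)-G(\alpha)+n\lambda^2+3Jk.\tag{5}$$
By (2) and Lemma 7, $G(1)\le r(S)+d$.

② **One randomized attack for all experts.** Consider the game in which the minimizer picks $T$, the maximizer picks $z\in\prod_i\mathcal U(x_i)$, and the payoff is $\sum_i|f_T(z_i)-y_i|$. There are finitely many experts, each with finite range, so the game has finitely many distinct rows and columns.

A mixture of experts is a score $q\in\mathcal Q$, and the best response to it earns $\sum_i\ell(q;Z_i)\ge r^{\mathcal Q}(S)$. By the minimax theorem, there is a finitely supported distribution $\kappa$ on tuples $z$ such that
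$$e_i(T):=\mathbb E_{z\sim\kappa}|f_T(z_i)-y_i|\quad\text{satisfies}\quad\sum_ie_i(T)\ge r^{\mathcal Q}(S)\quad\text{for every }T.$$
Put $D_i(T):=L_i(T)-e_i(T)$, which lies in $[0,1]$.

③ **The lower endpoint.** Let the signs have mean $\alpha$, and write
$$\langle\sigma,L(T)\rangle=\alpha\sum_ie_i(T)-\sum_i(\alpha-\sigma_i)e_i(T)+\sum_i\sigma_iD_i(T).$$
The first term is at least $\alpha\,r^{\mathcal Q}(S)$.

For the second, draw signs $\varepsilon_i$ independently given $\sigma$, with conditional means $(\alpha-\sigma_i)/(1+\alpha)$. Unconditionally they are independent and uniform. Jensen's inequality, first for this coupling and then for $\kappa$, together with (3), gives
$$\mathbb E\max_T\sum_i(\alpha-\sigma_i)e_i(T)\le(1+\alpha)\,\mathbb E\max_T\sum_i\varepsilon_ie_i(T)\le(1+\alpha)\rho.$$

For the third, note that every $0\le v\le\alpha$ satisfies
$$\mathbb Ee^{-v\sigma_i}=\cosh v-\alpha\sinh v\le1+v^2-\alpha v\le1.$$
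Taking $v=\alpha D_i(T)$ gives $\mathbb E\exp\bigl(-\alpha\sum_i\sigma_iD_i(T)\bigr)\le1$ for each $T$. Summing over $T$ and applying Jensen's inequality yields $\mathbb E\min_T\sum_i\sigma_iD_i(T)\ge-M/\alpha$.

Combining the three bounds with (2),
$$G(\alpha)\ge\alpha\,r^{\mathcal Q}(S)-(1+\alpha)\rho-\frac M\alpha-\frac M\lambda.\tag{6}$$

④ **The cancellation.** Lemma 6 and (3) give
$$\alpha\sum_i\ell(b^{\mathcal Q}_{S^{-i}};Z_i)\le\alpha\,r^{\mathcal Q}(S)+2\alpha\rho+1.\tag{7}$$
By convexity, the total loss of $\mathbf A$ is at most the sum of the left sides of (5) and (7). After substituting (6), the terms $\alpha\,r^{\mathcal Q}(S)$ cancel, leaving
$$\operatorname{Reg}(\mathbf A,S)\le(1+3\alpha)\rho+\frac M\alpha+\frac M\lambda+n\lambda^2+3Jk+d+1.$$

Since $\alpha\le1/4$,
$$(1+3\alpha)\rho\le(1+10\alpha)\operatorname{Rad}_{\mathcal U}(S)\le\operatorname{Rad}_{\mathcal U}(S)+10C_0\,d\nu^{0.45}.$$
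Moreover, $n\lambda^2=d\nu^{0.44}$, and by (4) the remaining terms total at most $Cd\nu^{0.43}\ln^2\nu$. All errors are thus at most $Cd\nu^{0.45}=Cd^{11/20}n^{9/20}$. ∎

### 3.4 From Leave-One-Out to Independent Samples

*Proof of Corollary 2.* Put $B_n:=\mathfrak R_n+Cd^{11/20}n^{9/20}$. This sequence is nondecreasing, and $B_n\le(1+C\gamma)\mathfrak R_n$. Part 1 follows from Theorem 1 and Lemmas 5 and 6.

① **The upper bound on the gap.** Run $\mathbf A$ on $S^{-i}$ and average over $i$. By convexity and exchangeability, the expected risk is at most $(\mathbb E\,r(S)+B_n)/n$.

② **The lower bound on the gap.** Let $z$ attain $\mathfrak R_n$. Draw each instance $X_i$ by choosing a uniform index of $z$, and give it an independent uniform label. Every score has risk $1/2$, so $\operatorname{Gap}_n(\mathrm{id})\ge a(n)/n$, where $a(m):=\mathbb E\operatorname{Rad}(X_1,\dots,X_m)$.

Let $N$ be Poisson with mean $n$. Since $a$ is nondecreasing and subadditive,
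$$\mathbb E\,a(N)\le a(n)+C_0\,\mathbb E\sqrt{d(N-n)_+}\le a(n)+C_0d^{1/2}n^{1/4}.$$
Also, $\mathbb E\,a(N)=\mathbb E\max_h\sum_j\xi_jh(z_j)$, where $\xi_j$ is the sum of the signs falling on index $j$. The $\xi_j$ are independent and symmetric, with variance $1$ and fourth moment $4$.

Apply (2) to the traces of $\mathcal H$ on $z$, of which there are at most $(e\nu)^d$, with $\lambda=\nu^{-7/25}$. Replace the $\xi_j$ by uniform signs one at a time. The first two moments agree, so by Taylor's theorem each replacement changes $\mathbb E\Phi$ by at most $C\lambda^2$. By symmetry, the expected maximum is minus the expected minimum, and hence
$$\mathbb E\,a(N)\ge\mathfrak R_n-Cn\lambda^2-d\ln(e\nu)/\lambda.$$
It follows that $a(n)\ge\mathfrak R_n-Cd\nu^{9/20}$, which proves part 2.

③ **High probability.** We use the prefix argument of [1, 15] on a short range of prefixes. The claim is trivial for $n<8d$ when $C$ is large. Otherwise, put $m:=\lceil(L/d)^{1/3}n/8\rceil\le n/4$, and fix $h\in\mathcal H$ with $R(h)\le R^\star+1/n$. For $n-2m\le t<n-m$, define
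$$q_t:=\mathbf A(Z_1,\dots,Z_t),\qquad Y_t:=\ell(q_t;Z_{t+1})-\ell(h;Z_{t+1}).$$

Given $Z_1,\dots,Z_t$, the mean of $Y_t$ is $R(q_t)-R(h)$. Now condition instead on the multiset of the first $t+1$ examples and on all later examples. This determines every later $Y_{t'}$, and the conditional mean of $Y_t$ is at most $B_n/(n-2m)$ by Theorem 1. Azuma's inequality in both orders shows that the average $g$ of the $q_t$ satisfies
$$R(g)\le R(h)+\frac{B_n}{n-2m}+C\sqrt{L/m}$$
with probability at least $1-\delta/2$.

Some threshold of $g$ has risk at most $R(g)$. On each example the robust loss is monotone in the threshold, so these losses form a class of VC dimension at most one. Choosing the threshold by empirical risk minimization on the last $m$ examples costs a further $C\sqrt{L/m}$, with probability at least $1-\delta/2$. Finally,
$$\sqrt{L/m}\le C(L/d)^{1/3}\sqrt{d/n},\qquad \frac{n}{n-2m}\le1+\frac{4m}n,$$
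which proves part 3. ∎

## 4 Proofs of the Lower Bounds

### 4.1 The Constant Two

*Proof of Theorem 3.* Fix an integer $s\ge2$ such that $\beta:=(2s+1)^{1/s}$ satisfies $2/\beta>c$. We take $n$ large, and then $N$ large in terms of $n$. Put
$$t:=\lceil n/2+n^{2/3}\rceil,\qquad K:=\binom t{s-1},\qquad p:=N^{-1/K}.$$

① **The construction.** Take disjoint color classes $X_1,\dots,X_n$ of $N$ vertices each. Every set of $s$ vertices with distinct colors becomes an edge independently with probability $p$. A *face* is a set of at most $t$ vertices with distinct colors, all of whose $s$-subsets are edges.

The domain consists of the vertices and extra points $c_1,\dots,c_n$. Let $\mathcal H$ be the set of indicators of faces. Set $\mathcal U(v):=\{v\}$ for vertices, and $\mathcal U(c_i):=\{c_i\}\cup X_i$.

For a face $F$, the $i$-th example of the sample $S_F$ is $(v,1)$ if $F\cap X_i=\{v\}$, and $(c_i,0)$ otherwise. This sample is realizable. Its perturbation sets are pairwise disjoint, which gives the second inequality in the theorem.

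② **Local sparsity.** Call the hypergraph *sparse* if any $n$ vertices span at most $B:=nK+\binom ts$ edges. The probability that some $n$ vertices span more than $nK$ edges is at most
$$(nN)^n\,2^{\binom ns}\,p^{nK+1}=n^n\,2^{\binom ns}\,p,$$
which tends to $0$ as $N\to\infty$. Conditioning on a given set being a face adds at most $\binom ts$ edges. So the hypergraph is sparse with probability tending to one under this conditioning too.

③ **Every learner loses almost $n/2$.** Give a face $F$ of size $j$ the weight $w(F):=N^{-j}p^{-\binom js}$. For any set of at most $t$ colors, the faces with exactly those colors have expected total weight $1$. The total weight $W_0$ therefore satisfies $\mathbb EW_0\le2^n$.

Let $F$ be a face of size $j<t$ that misses color $i$. Let $E(F,i)$ count the vertices $v\in X_i$ for which $F\cup\{v\}$ is a face. Given that $F$ is a face, this count is binomial with mean $\mu_j:=Np^{\binom j{s-1}}$, and $\mu_j\to\infty$ because $\binom j{s-1}<K$. Each extension has weight $w(F)/\mu_j$.

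Deleting example $i$ from $S_F$, or from the sample of any such extension, leaves the same input. If the learner's loss on $(c_i,0)$ is $a$, then its loss on every $(v,1)$ with $v\in X_i$ is at least $1-a$. Each pair of a face and a coordinate occurs in at most one of these groups. Hence
$$\sum_Fw(F)\operatorname{Reg}(\mathbf A,S_F)\ge W_1:=\sum_{|F|<t}\ \sum_{i:\,F\cap X_i=\varnothing}w(F)\min\Bigl\{1,\frac{E(F,i)}{\mu_{|F|}}\Bigr\}.$$

By binomial concentration and step ②,
$$\lim_{N\to\infty}\mathbb E\bigl[W_1\mathbf 1\{\text{sparse}\}\bigr]=\sum_{j<t}\binom nj(n-j)=\Bigl(\frac12-o(1)\Bigr)n2^n,$$
where $o(1)$ refers to $n\to\infty$. Thus some sparse hypergraph has $W_1\ge(\frac12-o(1))nW_0$. Fix it. Every learner then has regret at least $(\frac12-o(1))n$ on some $S_F$.

④ **The Rademacher complexity is small.** Fix $z\in\mathcal X^n$. The points $c_i$ contribute nothing to $\operatorname{Rad}(z)$. Let $a_v$ be the multiplicity of vertex $v$ in $z$, and let $\zeta_v$ be the positive part of the sum of its signs. The $\zeta_v$ are independent, and $\mathbb E\zeta_v\le\sqrt{a_v}/2$.

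For $a\ge1$, let $Y$ be the maximum over faces $F$ of $\sum_{v\in F:\,a_v\le a}\zeta_v$. Expanding a sum over ordered $s$-tuples of distinct vertices in a maximizing face, one vertex at a time, gives
$$(Y-sa)_+^s\le s!\sum_e\prod_{v\in e}\zeta_v,$$
where $e$ ranges over the at most $B$ edges spanned by $z$. By Jensen's inequality,
$$\mathbb EY\le sa+\Bigl(s!\sum_e\prod_{v\in e}\frac{\sqrt{a_v}}2\Bigr)^{1/s}.\tag{8}$$
Since $n\le2t$, we have $s!\,B\le snt^{s-1}+t^s\le(\beta t)^s$.

For distinct points, take $a=1$. Then (8) gives
$$\operatorname{Rad}(z)\le s+\beta t/2=(\beta/4+o(1))\,n.$$
With step ③, this proves the first inequality of the theorem.

For arbitrary points, take $a=\sqrt n$. The vertices with $a_v>a$ contribute at most $n/(2\sqrt a)=o(n)$. By Cauchy–Schwarz and $\sum_va_v\le n$, the expression in parentheses in (8) is at most $(\beta t)^{s/2}(n/4)^{s/2}$. Hence
$$V_n(\mathrm{id})=\mathfrak R_n\le\bigl(\sqrt{\beta/8}+o(1)\bigr)n.$$
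The ratio of minimax regrets is therefore at least $\sqrt{2/\beta}-o(1)$, which exceeds $c/\sqrt2$ for large $n$. ∎

### 4.2 More Than $d$ Mistakes

We use two published results.

* **Pseudo-cubes** ([6], building on [13]). For every $n$, there are a finite alphabet $\Lambda$ and a non-empty $P\subseteq\Lambda^n$ with two properties. First, for every $w\in P$ and $i\in[n]$, some element of $P$ differs from $w$ exactly at $i$. Second, no projection of $P$ onto two coordinates contains a product of two two-element sets.
* **Disambiguation** [2]. Suppose that a family of partial binary functions on $m\ge2$ points shatters no set of size greater than $k\ge1$, where shattering uses only defined values. Then there is a set of $m^{O(k\log m)}$ total functions containing an extension of each member.

*Proof of Theorem 4.* Let $n$ be large, and put $m:=\lceil0.49n\rceil$.

① **The samples.** View $W:=P^{20}$ as a set of words of length $n$ over $\Lambda^{20}$. An *$i$-line* is a maximal subset of $W$ whose words agree outside coordinate $i$. Every line has at least $2^{20}$ elements.

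Give each pair $(i,a)\in[n]\times\Lambda^{20}$ an independent uniform label $y(i,a)$. On an $i$-line, the expected fraction of words whose label $y(i,w_i)$ is in the minority is at least $\frac12-2^{-11}$. Fix labels for which this fraction, averaged over the $i$-line through $w$ for uniform $(w,i)$, is at least $0.4995$.

The points of *color* $i$ are the pairs $(i,a)$, together with the triples $(i,a,b)$ such that $y(i,a)=1$ and $y(i,b)=0$. The set $\mathcal U(i,a)$ consists of $(i,a)$ and all triples of color $i$ containing $a$. Triples are not perturbed. For $w\in W$, let $S_w$ consist of the $n$ examples $((i,w_i),y(i,w_i))$.

All words of an $i$-line give the same $S_w^{-i}$. For two such words with opposite labels, the held-out perturbation sets share a triple, so the two losses sum to at least $1$. Pair each minority word with a different majority word. It follows that every learner has total leave-one-out loss at least $0.4995n$ on some $S_w$.

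② **A code.** Put $V:=\sum_{j\le0.243n}\binom mj$. We claim that there is a list $\mathcal C$ of $\lceil2^{0.201n}\rceil$ binary words of length $n$ with two properties:

(a) Every binary word is within Hamming distance $0.243n$ of $\mathcal C$.

(b) Every array $(m_{i,b})_{i\in[n],\,b\in\{0,1\}}$ of nonnegative integers with sum $m$ satisfies
$$\sum_{\omega\in\mathcal C}\min\Bigl\{V,\ \prod_i(1+m_{i,\omega_i})\Bigr\}\le2|\mathcal C|(3/2)^m+3nV.$$

Choose the words independently and uniformly. The binary entropy of $0.243$ exceeds $0.7995$, so a fixed word is uncovered with doubly exponentially small probability. Thus (a) holds with probability tending to one.

Each summand in (b) lies in $[0,V]$ and has mean at most
$$\prod_i\Bigl(1+\frac{m_{i,0}+m_{i,1}}2\Bigr)\le(3/2)^m.$$
Using $e^v\le1+2v$ on $[0,1]$ and Markov's inequality, (b) fails for a given array with probability at most $e^{-3n}$. There are at most $2^{3n}$ arrays, which proves the claim.

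③ **The class.** For $w\in W$, choose $\omega(w)\in\mathcal C$ within distance $0.243n$ of $(y(i,w_i))_i$. On points of color $i$, let $h_w$ equal $y(i,w_i)$ inside $\mathcal U(i,w_i)$, and $\omega_i(w)$ elsewhere. Put $\mathcal H:=\{h_w:w\in W\}$. Every $S_w$ is realizable.

Let $p_w$ be the restriction of $h_w$ to $\bigcup_i\mathcal U(i,w_i)$. We claim that these partial functions shatter at most $20$ points. A pair $(i,a)$ takes only one defined value, and each $p_w$ takes only one value on each color. A shattered set therefore consists of triples $(i,a,b)$ of distinct colors. For each triple, choose one of the $20$ factors in which $a$ and $b$ differ. If two triples chose the same factor, projecting onto it would contradict the second property of $P$.

④ **Counting traces.** Fix $m$ points. By disambiguation, there are $m^{O(\log m)}$ total functions $\pi$ on them that include an extension of every $p_w$. Fix $\pi$ and $\omega\in\mathcal C$, and consider the words $w$ for which $\pi$ extends $p_w$ and $\omega(w)=\omega$.

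The trace of $h_w$ differs from the background given by $\omega$ in at most $0.243n$ colors. In each such color $i$, choose one point $z$ where they differ. Then $\pi(z)\ne\omega_i$. Moreover, $z$ determines $w_i$, since it lies in only one set $\mathcal U(i,a)$ with $y(i,a)\ne\omega_i$. So the chosen points determine the trace.

Let $m_{i,b}$ count the points of color $i$ at which $\pi\ne b$. These numbers sum to $m$, and there are at most $\min\{V,\prod_i(1+m_{i,\omega_i})\}$ possible sets of chosen points. By (b), the number of traces of $\mathcal H$ is at most
$$m^{O(\log m)}\bigl(2|\mathcal C|(3/2)^m+3nV\bigr).$$
Since $0.201<0.49\log_2(4/3)$ and $0.243<0.49/2$, this is less than $2^m$ for large $n$. Thus $d<0.49n$, and the loss in step ① exceeds $1.01\,d$.

The $60d$ upper bound of [15] shows that $d\to\infty$ with $n$. For larger sample sizes, add one unperturbed point on which every hypothesis vanishes, and pad each $S_w$ with copies of it labeled $0$. This changes neither $d$ nor the argument of step ①. ∎
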